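\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{note}{Note}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{A Short Convergence Proof for Double Successive Over-Relaxation Q-Learning without a Boundedness Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Double successive over-relaxation (SOR) Q-learning combines two action-value tables with a relaxation factor that is learned from data. Its convergence was established by Shreyas under the assumption that the iterates stay bounded, using general theorems of stochastic approximation. We give a short proof that needs neither the assumption nor those theorems. The idea is to measure every error against the running maximum of the iterates. A single scalar inequality, proved by summation by parts, shows that the errors are negligible on this scale. Boundedness and convergence then follow together. The only probabilistic result we quote is the martingale convergence theorem.
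\end{abstract}

\section{Introduction}

Reinforcement learning seeks an optimal policy for a Markov decision process (MDP) from observed transitions. The basic tabular method, Q-learning \cite{watkins}, can be slow and tends to overestimate action values. Successive over-relaxation (SOR), brought to dynamic programming by Reetz \cite{reetz} and to Q-learning by Kamanchi \emph{et al.} \cite{kamanchi}, addresses the first problem by lowering the contraction factor. The double Q-learning of van Hasselt \cite{hasselt} addresses the second by selecting an action with one table and evaluating it with another.

In 2024, Shreyas \cite{shreyas} combined the two techniques in model-free double SOR Q-learning (MF-DSORQL), which also estimates the relaxation factor. The main convergence result, \cite[Theorem 4]{shreyas}, says that the algorithm converges with probability one (w.p.1) to the fixed point of the relaxed Bellman operator, provided that both tables are bounded. Whether they are bounded is left open there.

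This paper gives a direct proof of that theorem without the proviso. Let $G_n$ be the largest norm of either table up to time $n$, or $1$ if that is larger. Divide by $G_n$ both the gap between the tables and the error of the first table, and let $D$ and $L$ be the upper limits of these two ratios. Both are automatically finite. We show that
\[
D\le \rho D,\qquad L\le\rho(D+L),
\]
where $\rho<1$ is the contraction factor. Hence $D=L=0$. An error that is negligible against its own running maximum cannot grow without bound, and so it tends to zero.

\subsection{Related Works and Brief Literature Review}

The only earlier argument for this theorem that we know is the one in \cite{shreyas}. It treats the relaxation factor by the stability and convergence theorems of the ODE method \cite{borkar}. For a constant factor, it then applies a multidimensional stochastic approximation (SA) lemma of Singh \emph{et al.} \cite{singh}, which builds on \cite{jaakkola}, first to the gap and next to the error. The model-free case is asserted by analogy. The decomposition into gap and error is due to van Hasselt \cite{hasselt}, as are the halved step-size and the comparison of cross-evaluations in our Lemma~\ref{lem:cross}. We retain these three ideas. The same decomposition underlies the finite-time bounds for ordinary double Q-learning in \cite{xiong,zhao}.

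For unrelaxed Q-learning, boundedness follows from a simple induction \cite{gosavi}, which fails under over-relaxation (Remark~\ref{rem:bound}). For general asynchronous SA, Tsitsiklis \cite{tsitsiklis} proves boundedness by rescaling the noise by the size of the past iterates, and then proves convergence by a separate induction over shrinking boxes. Extensions appear in \cite[Ch.~4]{ndp}, which allows vanishing perturbations, and in \cite{karandikar}. Our normalization comes from this line of work. The summation by parts we use is that of Kronecker's lemma; it is applied to Q-learning in the survey \cite{belomestny}. Chandak \cite{chandak} gives an elementary finite-time analysis of contractive SA with unbounded iterates, for a deterministic step-size common to all coordinates.

Our contributions are the following.
\begin{itemize}
\item One scalar lemma, proved in full, replaces both the ODE method and the multidimensional SA lemma. No stopping times, Lyapunov functions or inductions over epochs are needed.
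\item The normalization is kept until the last lines of the proof. A single argument therefore gives convergence and settles the boundedness question of \cite{shreyas}.
\item Constant and estimated relaxation factors are handled at once.
\end{itemize}

Section II fixes notation and proves the scalar lemma. Section III describes the algorithm and treats its relaxation factor. Section IV proves the main theorem, and Section V concludes.

\section{Preliminaries}

Consider an MDP with finite state set $S$, finite action set $\A$, transition probabilities $p^j_{ia}$, rewards $r^j_{ia}$ and discount factor $0\le\gamma<1$. Write $r(i,a)=\sum_jp^j_{ia}r^j_{ia}$ and $R_{\max}=\max|r^j_{ia}|$. All norms are maximum norms. For a table $Q\in\mathbb{R}^{S\times\A}$, put $\M Q(i)=\max_aQ(i,a)$, so that $\|\M Q-\M Q'\|\le\|Q-Q'\|$. A map $\pi:S\to\A$ is \emph{greedy} for $Q$ if $Q(i,\pi(i))=\M Q(i)$ for all $i$.

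Let $w^*=1/(1-\gamma\min_{i,a}p^i_{ia})$ and $0<w\le w^*$. The relaxed Bellman operator is
\begin{equation}\label{eq:U}
U_wQ=wr+K\M Q,
\end{equation}
where, for $v\in\mathbb{R}^S$,
\[
(Kv)(i,a)=w\gamma\sum_jp^j_{ia}v(j)+(1-w)v(i).
\]
The total coefficient of $v(i)$ here is $1-w(1-\gamma p^i_{ia})\ge0$. Thus all the coefficients are nonnegative, and they sum to $\rho=1-w+w\gamma<1$. As in \cite{reetz,kamanchi}, it follows that
\begin{equation}\label{eq:K}
\|Kv\|\le\rho\|v\|.
\end{equation}
Hence $U_w$ is a contraction. We denote its fixed point by $Q^*_w$.

Let $(\F_n)$ be a filtration. We call an adapted sequence $(b_n)$ a \emph{step-size sequence} if, w.p.1,
\begin{equation}\label{eq:RM}
0\le b_n\le1,\qquad\sum_nb_n=\infty,\qquad\sum_nb_n^2<\infty.
\end{equation}
We use the martingale convergence theorem in the following form \cite[Sec.~12.13]{williams}. If each $\xi_n$ is square integrable and $\F_{n+1}$-measurable with $\E[\xi_n|\F_n]=0$, and if $\sum_n\E[\xi_n^2|\F_n]<\infty$ w.p.1, then $\sum_n\xi_n$ converges w.p.1.

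The next lemma says that averaging removes noise on any nondecreasing scale that dominates the noise. The scale may be unbounded.

\begin{lemma}\label{lem:avg}
Let $(b_n)$ be a step-size sequence, and let $(z_n)$ and $(G_n)$ be real adapted sequences with $1\le G_0\le G_1\le\cdots$. Suppose that
\[
z_{n+1}=(1-b_n)z_n+b_nJ_n,
\]
where $J_n$ is $\F_{n+1}$-measurable and $\E[J_n^2|\F_n]\le CG_n^2$ for a constant $C$. Then, w.p.1,
\[
\limsup_{n\to\infty}\frac{|z_n|}{G_n}\le\limsup_{n\to\infty}\frac{|\E[J_n|\F_n]|}{G_n}.
\]
\end{lemma}
\begin{proof}
Put $h_k=\E[J_k|\F_k]$ and $\xi_k=b_k(J_k-h_k)/G_k$. Then $\E[\xi_k|\F_k]=0$ and $\E[\xi_k^2|\F_k]\le Cb_k^2$. So w.p.1 the series $\sum_k\xi_k$ converges, and
\[
\eta_m:=\sup_{m\le l<n}\Big|\sum_{k=l}^{n-1}\xi_k\Big|\longrightarrow0\quad\text{as }m\to\infty.
\]
Fix $m<n$ and let $P_k=\prod_{l=k}^{n-1}(1-b_l)$. Then $0\le P_m\le\dots\le P_n=1$ and $P_{k+1}b_k=P_{k+1}-P_k$. Unrolling the recursion gives
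\[
z_n=P_mz_m+\sum_{k=m}^{n-1}(P_{k+1}-P_k)h_k+\sum_{k=m}^{n-1}u_k\xi_k,
\]
where $u_k=P_{k+1}G_k$. The weights in the first sum are nonnegative and total at most $1$. The weights in the second satisfy $0\le u_m\le\dots\le u_{n-1}\le G_n$. With $u_{m-1}:=0$, summation by parts gives
\[
\Big|\sum_{k=m}^{n-1}u_k\xi_k\Big|=\Big|\sum_{l=m}^{n-1}(u_l-u_{l-1})\sum_{k=l}^{n-1}\xi_k\Big|\le G_n\eta_m.
\]
Therefore
\[
\frac{|z_n|}{G_n}\le|z_m|\prod_{l=m}^{n-1}(1-b_l)+\sup_{k\ge m}\frac{|h_k|}{G_k}+\eta_m.
\]
The product tends to $0$ as $n\to\infty$, because $\sum_lb_l=\infty$. Let $n\to\infty$ and then $m\to\infty$.
\end{proof}

\section{The Algorithm}

The agent follows a trajectory $(i_n,a_n)$. Let $\F_n$ be the history up to and including the choice of $a_n$, so that $\mathbb{P}(i_{n+1}=j\,|\,\F_n)=p^j_{i_na_n}$.

We first describe the estimate of $w^*$. Let $\widetilde P_n(i,a)$ be the fraction of the visits to $(i,a)$ before time $n$ whose next state was again $i$, or $0$ if there has been no visit. Given a step-size sequence $(\alpha_n)$ and $w_0\in[1,\frac1{1-\gamma}]$, set
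\begin{equation}\label{eq:w}
\begin{aligned}
w_{n+1}&=(1-\alpha_n)w_n+\alpha_n\widetilde w_n,\\
\widetilde w_n&=1\big/\big(1-\gamma\min_{i,a}\widetilde P_n(i,a)\big).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:w}
The sequence \eqref{eq:w} stays in $[1,\frac1{1-\gamma}]$. If w.p.1 every pair is visited infinitely often, then $w_n\to w^*$ w.p.1.
\end{theorem}
\begin{proof}
Each $\widetilde w_n$ lies in the interval, which gives the first claim. For the second, use Lemma~\ref{lem:avg} twice with $G_n=1$. First take $z_n=\widetilde P_n(i,a)-p^i_{ia}$ and $J_n=\mathbf 1\{i_{n+1}=i\}-p^i_{i_na_n}$, with $b_n=1/k$ at the $k$th visit to $(i,a)$ and $b_n=0$ at other times. This gives $\widetilde P_n(i,a)\to p^i_{ia}$, and so $\widetilde w_n\to w^*$. Then take $z_n=w_n-w^*$, $J_n=\widetilde w_n-w^*$ and $b_n=\alpha_n$.
\end{proof}

Algorithm~\ref{alg} is the method of \cite{shreyas}. The step-sizes $\beta_n(i,a)$ and the greedy maps $\pi^A_n,\pi^B_n$ are $\F_n$-measurable, and the rule for breaking ties is otherwise arbitrary. As usual, $\beta_n(i,a)=0$ unless $(i,a)=(i_n,a_n)$. The coin tossed at step $n$ is $\F_{n+1}$-measurable and independent of $\sigma(\F_n,i_{n+1})$.

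\begin{algorithm}[ht]
\caption{MF-DSORQL \cite{shreyas}}\label{alg}
\begin{algorithmic}[1]
\Require tables $Q^A_0,Q^B_0$, step-sizes $\beta_n$, factors $w_n$
\For{$n=0,1,2,\dots$}
\State Let $\pi^A_n$ be greedy for $Q^A_n$
\State Let $\pi^B_n$ be greedy for $Q^A_n$ or for $Q^B_n$ (Note~\ref{note})
\State For all $j$, set $v^A_n(j)=Q^B_n(j,\pi^A_n(j))$
\State For all $j$, set $v^B_n(j)=Q^A_n(j,\pi^B_n(j))$
\State Take $a_n$; observe $i_{n+1}$ and $r_n=r^{i_{n+1}}_{i_na_n}$
\State For $X=A,B$, form the target
\Statex \qquad $T^X_n=w_n\big(r_n+\gamma v^X_n(i_{n+1})\big)+(1-w_n)v^X_n(i_n)$
\State Pick $X\in\{A,B\}$ by a fair coin and set, entrywise,
\Statex \qquad $Q^X_{n+1}=(1-\beta_n)Q^X_n+\beta_nT^X_n$
\State Leave the other table unchanged
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{note}\label{note}
In the pseudocode of \cite{shreyas}, both updates select actions with $Q^A_n$, whereas in \cite{hasselt} the update of $Q^B$ selects with $Q^B_n$. Line 3 admits both rules.
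\end{note}

\begin{note}
In \cite{shreyas}, transition counts are divided by $n$ and stated to converge to the transition probabilities. We read the denominator as the number of samples of the pair concerned, as that statement requires. With total time as the denominator, one state with two equally likely actions would give the limit $1/2$ instead of $1$. Theorem~\ref{thm:main} below does not depend on how $w_n$ is produced.
\end{note}

\section{Theoretical Analysis}

Fix $w\in(0,w^*]$, and denote the gap and the error by
\[
d_n=\|Q^A_n-Q^B_n\|,\qquad e_n=\|Q^A_n-Q^*_w\|.
\]
We begin by recording all that is needed about the greedy maps.

\begin{lemma}\label{lem:cross}
For every $n$,
\[
\|v^A_n-v^B_n\|\le d_n,\qquad\|v^A_n-\M Q^*_w\|\le d_n+e_n.
\]
\end{lemma}
\begin{proof}
The numbers $v^A_n(j)$ and $\M Q^A_n(j)$ are the entries of the two tables at $(j,\pi^A_n(j))$, so $\|v^A_n-\M Q^A_n\|\le d_n$. This gives the second inequality. It also gives the first when $\pi^B_n$ is greedy for $Q^A_n$, since then $v^B_n=\M Q^A_n$. When $\pi^B_n$ is greedy for $Q^B_n$,
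\[
v^A_n(j)\le Q^B_n(j,\pi^B_n(j))\le v^B_n(j)+d_n,
\]
and the same holds with $A$ and $B$ exchanged.
\end{proof}

\begin{theorem}\label{thm:main}
In Algorithm~\ref{alg}, suppose that $(\beta_n(i,a))_n$ satisfies \eqref{eq:RM} for every $(i,a)$. Let $(w_n)$ be adapted and bounded by a constant, with $w_n\to w\in(0,w^*]$ w.p.1. Then, w.p.1, the sequences $Q^A_n$ and $Q^B_n$ are bounded and converge to $Q^*_w$.

In particular, with $w_n$ given by \eqref{eq:w}, both tables converge w.p.1 to the fixed point of $U_{w^*}$.
\end{theorem}
\begin{proof}
Define
\[
G_n=\max_{k\le n}\max\{1,\|Q^A_k\|,\|Q^B_k\|\}.
\]

\emph{Step 1: a common step-size.} Let $\chi^X_n$ be the indicator that table $X$ is picked at step $n$. For $X=A,B$ we have, entrywise,
\begin{equation}\label{eq:half}
Q^X_{n+1}=\big(1-\tfrac12\beta_n\big)Q^X_n+\tfrac12\beta_nJ^X_n,
\end{equation}
where
\[
J^X_n=\begin{cases}
Q^X_n+2\chi^X_n(T^X_n-Q^X_n)&\text{at }(i_n,a_n),\\
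wr+Kv^X_n&\text{elsewhere.}
\end{cases}
\]
The second line is only a convenient choice, since $\beta_n$ vanishes at those entries. As $\|v^X_n\|\le G_n$ and $(w_n)$ is bounded, $\|J^X_n\|$ is at most a constant times $G_n$. The coin is fair and independent, so at $(i,a)=(i_n,a_n)$ the conditional mean of $J^X_n$ equals that of $T^X_n$, namely
\[
w_n\Big(r(i,a)+\gamma\sum_jp^j_{ia}v^X_n(j)\Big)+(1-w_n)v^X_n(i).
\]
Replacing $w_n$ by $w$ changes this by at most $|w_n-w|(R_{\max}+2G_n)$. Hence, w.p.1,
\begin{equation}\label{eq:mean}
\E[J^X_n|\F_n]=wr+Kv^X_n+o(G_n).
\end{equation}

\emph{Step 2: the errors are $o(G_n)$.} Put
\[
D=\limsup_{n\to\infty}\frac{d_n}{G_n},\qquad L=\limsup_{n\to\infty}\frac{e_n}{G_n}.
\]
These are finite, since $D\le2$ and $L\le1+\|Q^*_w\|$. By \eqref{eq:half}, every entry of $Q^A_n-Q^B_n$ and of $Q^A_n-Q^*_w$ satisfies the hypotheses of Lemma~\ref{lem:avg} with $b_n=\beta_n(i,a)/2$. The inputs are the corresponding entries of $J^A_n-J^B_n$ and $J^A_n-Q^*_w$. By \eqref{eq:mean} and the identity $Q^*_w=wr+K\M Q^*_w$, their conditional means are
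\[
K(v^A_n-v^B_n)+o(G_n)\quad\text{and}\quad K(v^A_n-\M Q^*_w)+o(G_n).
\]
By \eqref{eq:K} and Lemma~\ref{lem:cross}, these have norms at most $\rho d_n+o(G_n)$ and $\rho(d_n+e_n)+o(G_n)$. Applying Lemma~\ref{lem:avg} to each of the finitely many entries, we obtain, w.p.1,
\[
D\le\rho D,\qquad L\le\rho(D+L).
\]
Since $\rho<1$, it follows that $D=L=0$.

\emph{Step 3: $G_n$ is bounded.} Fix a path on which $D=L=0$, and choose $m$ such that $d_k+e_k\le G_k/2$ for all $k\ge m$. For $m\le k\le n$, both tables at time $k$ have norm at most $\|Q^*_w\|+G_n/2$. Thus $G_n\le\max\{G_m,\|Q^*_w\|+G_n/2\}$, which gives
\[
G_n\le\max\{G_m,2\|Q^*_w\|\}\qquad(n\ge m).
\]
So the tables are bounded, and $D=L=0$ now says that $d_n\to0$ and $e_n\to0$.

The last assertion follows from Theorem~\ref{thm:w}, because $\sum_n\beta_n(i,a)=\infty$ forces infinitely many visits to $(i,a)$.
\end{proof}

\begin{remark}
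The last assertion of Theorem~\ref{thm:main} is \cite[Theorem 4]{shreyas} without its boundedness assumption (A3). Taking $w_n\equiv w$ gives \cite[Theorem 3]{shreyas} without (A2). For the single-table algorithm of \cite[Theorem 2]{shreyas}, read the proof with $Q^A_n=Q^B_n=Q_n$, with $\beta_n$ in place of $\beta_n/2$, and with $J^X_n(i_n,a_n)=T^X_n$. Equation \eqref{eq:mean} and Steps 2 and 3 are unchanged, so (A1) is also unnecessary.
\end{remark}

\begin{remark}\label{rem:bound}
The bound in Theorem~\ref{thm:main} cannot in general be made deterministic. Take two states, one action, zero rewards and all transition probabilities $1/2$. Let $\gamma=4/5$, $w_n\equiv w^*=5/3$ and $Q^A_0=-Q^B_0=(1,-1)$, and use the step-size $1/k$ at the $k$th visit to a state. Suppose that the states alternate $1,2,1,2,\dots$ while the coin repeats the pattern $A,A,B,B$. The target for $Q^A(1)$ is then $\frac43Q^B(2)-\frac23Q^B(1)$, and the other three targets are symmetric. If all four entries have their initial signs and modulus at least $\mu$, each target has the sign of its entry and modulus at least $2\mu$. So the $t$th round of four updates multiplies the smallest modulus by at least $1+1/(2t)$. The product of these factors diverges, and every finite part of this path has positive probability. Hence the iterates exceed any given constant with positive probability.
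\end{remark}

\section{Conclusion}

We have derived the convergence of model-free double SOR Q-learning from one scalar averaging inequality, with no boundedness assumption. The noise from the coin and the error from the estimated relaxation factor are both proportional to the size of the tables. Dividing by the running maximum controls both, and what remains is a pair of linear inequalities between two finite numbers. The argument is asymptotic, and it does not give a rate of convergence.

\end{document}
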